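\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{Non-gaussian Dvoretzky-Milman embeddings\\ via a one-dimensional coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartl and Mendelson showed that a product $D\Gamma$ of two non-gaussian random matrices embeds $\ell_2^d$ in $(\R^n,\|\cdot\|)$ with distortion $1+O(\eps)$, for $d$ of order $\eps^2d^\ast/\log(1/\eps)$, whenever the critical dimension $d^\ast$ of the norm is at least of order $\log n$. Here $D$ has iid symmetric subgaussian entries, and $\Gamma$ is a sufficiently tall almost isometry with iid isotropic rows whose marginals are bounded in $L_4$. We give a short proof, which rests on the Berry-Esseen inequality, the contraction principle and gaussian concentration. It identifies the scale of the embedding and does not need the original assumption that the rows of $\Gamma$ are rotation invariant.
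\end{abstract}

\section{Introduction}

Every normed space of large dimension contains an almost Euclidean subspace of large dimension. This is Dvoretzky's Theorem \cite{Dvoretzky}, and its quantitative form is due to Milman \cite{Milman}. Let $\|\cdot\|$ be a norm on $\R^n$ with unit ball $K$ and dual unit ball $K^\circ$, and let $G=(g_j)_{j=1}^n$ be a standard gaussian vector. The relevant parameter is the \emph{critical dimension}
\[
d^\ast=d^\ast(K)=\left(\frac{\E\|G\|}{\sup_{t\in K^\circ}\|t\|_2}\right)^2,
\]
which is at least of order $\log n$ once $K$ is replaced by a suitable linear image. In its gaussian form (see \cite{Pisier,AGM}), Milman's theorem states that if $d\leq c\eps^2d^\ast/\log(1/\eps)$, then with high probability an $n\times d$ standard gaussian matrix $A$ satisfies $\|Au\|=(1\pm\eps)\E\|G\|$ for all $u\in S^{d-1}$. The proof takes a few lines: each $Au$ is distributed as $G$, the norm of $G$ is concentrated, and a net handles the supremum over $u$.

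For a matrix of random signs the statement fails, already in $\ell_\infty^n$. Mendelson \cite{Mendelson} found that an isomorphic version can be recovered by using a product of two non-gaussian matrices, and Bartl and Mendelson \cite{BM} then obtained an almost isometric version. The purpose of this note is to prove the theorem of \cite{BM} by reducing it to the gaussian argument just described.

\vspace{0.5em}
The ensemble is defined as follows. Take independent copies $X_1,\dots,X_m$ of a random vector $X$ in $\R^d$ and, independently of those, independent copies $Z_1,\dots,Z_m$ of a random vector $Z$ in $\R^n$. For $u\in\R^d$ and $x\in\R^m$ put
\[
\Gamma u=\frac{1}{\sqrt m}\big(\inr{X_i,u}\big)_{i=1}^m
\qquad\text{and}\qquad
Dx=\sum_{i=1}^m x_iZ_i,
\]
and let $\rho_{d,m}=\sup_{u\in S^{d-1}}\big|\|\Gamma u\|_2^2-1\big|$.

\begin{tcolorbox}
Fix $L,B\geq1$ and $\alpha\geq4$. We work under two assumptions.
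\begin{enumerate}
\item[(A1)] $X$ is isotropic (centred, with identity covariance) and $\|\inr{X,u}\|_{L_4}\leq L$ for all $u\in S^{d-1}$. The event $\{\rho_{d,m}\leq B(d/m)^{2/\alpha}\}$ has probability at least $1-\eta$.
\item[(A2)] The coordinates of $Z$ are independent copies of a symmetric random variable $z$ with $\E z^2=1$ and $\|z\|_{L_p}\leq L\sqrt p$ for all $p\geq2$.
\end{enumerate}
\end{tcolorbox}

These are the assumptions of \cite{BM}, except that there $X$ also has to be rotation invariant. For $b>0$, let $\Omega_b$ be the set of samples $(X_i)_{i=1}^m$ for which
\begin{equation}\label{eq:event}
\rho_{d,m}\leq B\left(\frac dm\right)^{2/\alpha}
\qquad\text{and}\qquad
\max_{1\leq i\leq m}\frac{\|X_i\|_2}{\sqrt m}\leq b\left(\frac dm\right)^{1/\alpha}\log\left(\frac md\right).
\end{equation}

\begin{tcolorbox}
\begin{Theorem}\label{thm:main}
For $b,C_0>0$ there are positive constants $c=c(L,B,\alpha,b,C_0)\leq\frac13$ and $C=C(L)$ with the following property. Assume (A1), (A2) and $d^\ast\geq C_0\log n$. Let $0<\eps\leq c$, $m\geq(d^\ast)^\alpha$ and
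\begin{equation}\label{eq:d}
1\leq d\leq\frac{\eps^2}{16\log(1/\eps)}\,d^\ast .
\end{equation}
Then for every $(X_i)_{i=1}^m\in\Omega_b$, with $\PP_Z$-probability at least $1-\exp(-\eps^2d^\ast/4)$,
\begin{equation}\label{eq:goal}
\sup_{u\in S^{d-1}}\left|\frac{\|D\Gamma u\|}{\E\|G\|}-1\right|\leq C\eps .
\end{equation}
Moreover, if $b^2\geq B+4L^2$ then
\begin{equation}\label{eq:prob.event}
\PP(\Omega_b)\geq1-\eta-e^{-d}.
\end{equation}
\end{Theorem}
\end{tcolorbox}

\begin{Remark}
Theorem \ref{thm:main} contains the main result of \cite{BM} (Theorem 1.5 there). That result has the same range of $d$ and the same probability estimate, up to constants. It is stated for $m$ proportional to $(d^\ast)^\alpha$, with an unspecified number $\Lambda$ of the order of $\E\|G\|$ in the denominator of \eqref{eq:goal}, and for all samples in an event $\Omega(\mathbb X)$. The inequalities that \emph{define} $\Omega(\mathbb X)$ include the first one in \eqref{eq:event} and, for some $c'=c'(L,B,\alpha)$ and all $1\leq s\leq m$,
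\[
\sup_{u\in S^{d-1}}\max_{|I|\leq s}\left(\frac1m\sum_{i\in I}\inr{X_i,u}^2\right)^{1/2}
\leq c'\left(\left(\frac sm\right)^{1/4}+\left(\frac dm\right)^{1/\alpha}\log\left(\frac md\right)\right).
\]
For $s=1$ the left-hand side is $\max_i\|X_i\|_2/\sqrt m$, and on the right the second term is the larger one, because $m\geq ed$ and $\alpha\geq4$. Hence $\Omega(\mathbb X)\subset\Omega_{2c'}$.
\end{Remark}

The randomness of $\Gamma$ plays no part in \eqref{eq:goal}. What matters is that $\Gamma$ is an almost isometry whose range consists of vectors with small coordinates.

\begin{Theorem}\label{thm:flat}
There are positive constants $c\leq\frac13$ and $C$, depending only on $L$, with the following property. Assume (A2), let $0<\eps\leq c$ and let $d$ satisfy \eqref{eq:d}. Let $\Gamma\colon\R^d\to\R^m$ be any fixed linear map such that for all $u\in S^{d-1}$,
\begin{equation}\label{eq:flat}
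\big|\|\Gamma u\|_2-1\big|\leq\eps
\qquad\text{and}\qquad
(d^\ast+\log n)\,\|\Gamma u\|_\infty^2\leq\eps .
\end{equation}
Then \eqref{eq:goal} holds with probability at least $1-\exp(-\eps^2d^\ast/4)$.
\end{Theorem}

\begin{Example}
Let $m=Nd$ and $\Gamma u=N^{-1/2}(u,\dots,u)$, and let $z$ be a random sign. The entries of $D\Gamma$ are then independent normalized sums of $N$ signs, and \eqref{eq:flat} holds when $N\geq(d^\ast+\log n)/\eps$. In $\ell_\infty^n$ both $d^\ast$ and $(\E\|G\|)^2$ are of order $\log n$, while $\|D\Gamma e_1\|_\infty^2\leq N$. So for that norm and a fixed small $\eps$, the order of $N$ cannot be lowered.
\end{Example}

The proof in \cite{BM}, the only one we know of, has three parts. The mean $\E_Z\|D\Gamma u\|$ is shown to be almost independent of $u$, using rotation invariance, the structure theorem of \cite{BMstructure} and the majorizing measure theorem. Concentration around that mean is obtained from two truncations and Talagrand's inequality for empirical processes in the form of \cite{KleinRio}. Finally, the mean is bounded from below using order statistics and an estimate from \cite{MS}. We replace all three parts by one observation.

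\begin{tcolorbox}
If $x$ is a unit vector with small coordinates, then the coordinates of $Dx$ are independent and almost gaussian. They can be realized as $q(g_j)$, where $q$ is odd and $|q(a)-a|\leq C\eps(1+|a|)$ on a long interval. The contraction principle, applied to the \emph{differences} $q(g_j)-g_j$, gives $\|Dx-G\|\leq C'\eps\,\E\|G\|$ with high probability.
\end{tcolorbox}

The ingredients are classical. Lemma \ref{lem:tails} is a crude form of Cram\'er's moderate deviation theorem \cite{Cramer} (see \cite[Chapter VIII]{Petrov}), and we prove it by his change of measure. The passage from tails to quantiles in Lemma \ref{lem:quantile} goes back to Koml\'os, Major and Tusn\'ady \cite{KMT}; see Mason and Zhou \cite{MasonZhou}. Both lemmas are proved here in full. Contraction is a standard way to compare two random vectors up to a constant factor \cite[Section 4.2]{LT}, and it is used in that way in \cite[Section 5]{BM}. Fresen \cite{Fresen} writes vectors with independent coordinates as coordinatewise images of $G$ in his study of concentration and of non-gaussian random sections. His method uses the local Lipschitz constant of the composed function, whereas our $q$ may have jumps.

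\section{Preliminaries and a reduction to one vector}

Unless stated otherwise, $c,C,C_1,\dots$ denote positive constants that depend at most on $L$, and $c$ and $C$ need not be the same at each occurrence. We write $O(a)$ for a quantity of absolute value at most $Ca$, and $g$ for a standard gaussian variable.

\subsection{Preliminaries}

We use three textbook facts.

\vspace{0.5em}
\noindent\underline{Gaussian concentration} \cite[Theorem 5.6]{BLM}. The norm is Lipschitz with constant $\sup_{t\in K^\circ}\|t\|_2$ with respect to $\|\cdot\|_2$, and so for $s>0$,
\begin{equation}\label{eq:conc}
\PP\big(\big|\|G\|-\E\|G\|\big|>s\,\E\|G\|\big)\leq2\exp(-s^2d^\ast/2).
\end{equation}
Integrating this bound,
\begin{equation}\label{eq:moments}
(\E\|G\|^p)^{1/p}\leq C\,\E\|G\|\qquad\text{for }1\leq p\leq d^\ast .
\end{equation}

\noindent\underline{The contraction principle} \cite[Theorem 4.4]{LT}. If $\xi_1,\dots,\xi_n$ are independent symmetric signs, $|a_j|\leq a_j'$ for all $j$, and $p\geq1$, then
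\begin{equation}\label{eq:contraction}
\E\big\|(\xi_ja_j)_{j=1}^n\big\|^p\leq\E\big\|(\xi_ja'_j)_{j=1}^n\big\|^p .
\end{equation}

\noindent\underline{The Berry-Esseen inequality} \cite[Section XVI.5]{Feller}. If $\zeta_1,\dots,\zeta_m$ are independent and centred, and $\sigma^2=\sum_i\E\zeta_i^2>0$, then for every interval $J\subset\R$,
\begin{equation}\label{eq:BE}
\left|\PP\left(\sum_{i=1}^m\zeta_i\in J\right)-\PP(\sigma g\in J)\right|\leq\frac{C}{\sigma^3}\sum_{i=1}^m\E|\zeta_i|^3 .
\end{equation}

\subsection{The reduction}

The embedding estimates follow from a statement about a single vector, which is proved in Section \ref{sec:coupling}.

\begin{Proposition}\label{prop:coupling}
Assume (A2) and $d^\ast\geq1$. Let $x\in S^{m-1}$ and set
\[
T=\sqrt{2(d^\ast+\log n)},\qquad\omega=\|x\|_\infty+T^2\|x\|_\infty^2 .
\]
If $\omega\leq c$, there is a function $q\colon\R\to\R$ such that $q(G)=(q(g_j))_{j=1}^n$ has the distribution of $Dx$ and
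\begin{equation}\label{eq:coupling}
\PP\big(\|q(G)-G\|>C\omega\,\E\|G\|\big)\leq3e^{-d^\ast}.
\end{equation}
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Consider the seminorm $\Psi(u)=\|D\Gamma u\|/\E\|G\|$, and note that $d^\ast\geq16/\eps^2$ by \eqref{eq:d}. Fix $u\in S^{d-1}$ and let $x=\Gamma u/\|\Gamma u\|_2$. By \eqref{eq:flat},
\[
\|x\|_\infty^2\leq\frac{4\eps}{d^\ast+\log n}\leq\eps^2,
\]
so $\omega\leq9\eps$. Since $\|D\Gamma u\|=\|\Gamma u\|_2\|Dx\|$, it follows from \eqref{eq:coupling}, \eqref{eq:conc} and \eqref{eq:flat} that
\[
\PP\big(|\Psi(u)-1|>C_1\eps\big)\leq5\exp(-\eps^2d^\ast/2).
\]

Let $W\subset S^{d-1}$ be an $\eps$-net with $|W|\leq(3/\eps)^d$. As $\eps\leq\frac13$, condition \eqref{eq:d} gives $5|W|\leq\eps^{-4d}\leq\exp(\eps^2d^\ast/4)$. Thus, with probability at least $1-\exp(-\eps^2d^\ast/4)$, we have $|\Psi-1|\leq C_1\eps$ on $W$. On that event, with $S=\max_{S^{d-1}}\Psi$,
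\[
|\Psi(u)-1|\leq C_1\eps+\eps S\qquad\text{for all }u\in S^{d-1}.
\]
In particular $S\leq1+C_1\eps+\eps S$. If $c\leq1/C_1$ this gives $S\leq3$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal} in Theorem \ref{thm:main}]
It suffices to check \eqref{eq:flat} on $\Omega_b$. Put $y=(d/m)^{1/\alpha}$ and $y_0=\eps^{1/2}(d^\ast)^{-3/4}$. From $1\leq d\leq\eps^2d^\ast/16$, $m\geq(d^\ast)^\alpha$ and $\alpha\geq4$ we get
\[
y\leq\frac{d^{1/4}}{d^\ast}\leq y_0\qquad\text{and}\qquad\frac1{d^\ast}\leq y_0\leq\frac1e .
\]
The function $y\log(1/y)$ increases on $(0,1/e]$. Hence \eqref{eq:event} shows that for $u\in S^{d-1}$, $\|\Gamma u\|_\infty\leq b\alpha y\log(1/y)\leq b\alpha y_0\log d^\ast$. Therefore
\[
\big|\|\Gamma u\|_2-1\big|\leq\rho_{d,m}\leq\frac{B}{(d^\ast)^{3/2}}\,\eps,
\qquad
(d^\ast+\log n)\|\Gamma u\|_\infty^2\leq\left(1+\frac1{C_0}\right)\frac{(b\alpha\log d^\ast)^2}{\sqrt{d^\ast}}\,\eps .
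\]
Since $d^\ast\geq\eps^{-2}\geq c^{-2}$, both bounds are at most $\eps$ when $c=c(L,B,\alpha,b,C_0)$ is small enough.
\end{proof}

\section{Coupling with a gaussian vector---proof of \eqref{eq:coupling}}\label{sec:coupling}

Let $x$, $T$ and $\omega$ be as in Proposition \ref{prop:coupling}, and write $\delta=\|x\|_\infty$. Then
\[
T\geq1,\qquad\delta\leq\omega,\qquad\delta T\leq\sqrt\omega,
\]
and we assume throughout that $\omega\leq c$ for a sufficiently small $c=c(L)$. By (A2), the coordinates of $Dx$ are independent copies of the symmetric variable
\[
Y=\sum_{i=1}^mx_iz_i,
\]
where $z_1,\dots,z_m$ are independent copies of $z$.

\subsection{One coordinate}

For $a\geq0$ set
\[
M(a)=e^{a^2/2}\,\PP(g>a)=\E e^{-ag}\IND_{\{g>0\}} .
\]
The function $M$ decreases from $M(0)=\frac12$, while $aM(a)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-s-s^2/(2a^2)}\,ds$ increases to $\frac1{\sqrt{2\pi}}$. Consequently, for $a\geq0$ and $\lambda>0$,
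\begin{equation}\label{eq:mills}
\frac{M(1)}{1+a}\leq M(a)\leq\frac1{1+a},
\qquad\text{and}\qquad
\frac{M(\lambda a)}{M(a)}\ \text{ lies between $1$ and }\frac1\lambda .
\end{equation}

\begin{Lemma}\label{lem:tails}
For every $0\leq t\leq3T$,
\[
\left|\log\frac{\PP(Y>t)}{\PP(g>t)}\right|\leq C_2\,\omega(1+t)^2 .
\]
\end{Lemma}

\begin{proof}
Let $\kappa(s)=\log\E e^{sz}$, which is even and nonnegative. Its derivatives at $s$ are the cumulants of $z$ under the tilted measure $e^{sz-\kappa(s)}\,d\PP$. For $|s|\leq1$, the fourth moment of $z$ under that measure is at most $\E z^4e^{|z|}\leq C$, so $|\kappa^{(4)}(s)|\leq C$. As $\kappa''(0)=1$ and $\kappa'''(0)=0$, we get $\kappa''(s)=1+O(s^2)$ on $[-1,1]$.

Let $\psi(\theta)=\log\E e^{\theta Y}=\sum_i\kappa(\theta x_i)$. If $0\leq\theta\leq6T$ then $|\theta x_i|\leq6\sqrt\omega\leq1$, and thus
\[
\psi''(\theta)=\sum_{i=1}^mx_i^2\kappa''(\theta x_i)=1+O(\omega)\geq\frac12 .
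\]
We integrate this estimate starting from $\psi(0)=\psi'(0)=0$. It shows that there is $\theta\in[0,6T]$ with $\psi'(\theta)=t$, and that with $\sigma=\sqrt{\psi''(\theta)}$,
\begin{equation}\label{eq:saddle}
\theta=t(1+O(\omega)),\qquad\sigma=1+O(\omega),\qquad\psi(\theta)-\theta t=-\frac{t^2}2+O(\omega t^2).
\end{equation}

Define a probability measure by $d\QQ=e^{\theta Y-\psi(\theta)}\,d\PP$, and let $f(y)=e^{-\theta y}\IND_{\{y>0\}}$. Then
\begin{equation}\label{eq:tilt}
\PP(Y>t)=e^{\psi(\theta)-\theta t}\,\E_\QQ f(Y-t).
\end{equation}
Under $\QQ$ the $z_i$ remain independent, and $z_i$ has the tilted law with $s=\theta x_i$. So $Y-t$ is the sum of the independent centred variables $x_i(z_i-\E_\QQ z_i)$. Their variances add up to $\sigma^2$, and their third absolute moments add up to at most $C\sum_i|x_i|^3\leq C\delta$. Now $0\leq f\leq1$ and each set $\{f>r\}$ is an interval. Integrating \eqref{eq:BE} over $r\in(0,1)$, and then using \eqref{eq:mills} and \eqref{eq:saddle},
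\[
\E_\QQ f(Y-t)=M(\theta\sigma)+O(\delta)=M(t)\Big(1+O\big(\omega+\delta(1+t)\big)\Big).
\]
Since $\delta(1+t)\leq4\sqrt\omega$, the last factor is at least $\frac12$, and its logarithm is $O(\omega(1+t))$. Inserting this and \eqref{eq:saddle} in \eqref{eq:tilt} gives
\[
\PP(Y>t)=e^{-t^2/2}M(t)\,e^{O(\omega(1+t)^2)}=\PP(g>t)\,e^{O(\omega(1+t)^2)} .\qedhere
\]
\end{proof}

Let $q$ be the odd function given for $a>0$ by
\[
q(a)=\min\{t\geq0:\PP(Y>t)\leq\PP(g>a)\}.
\]

\begin{Lemma}\label{lem:quantile}
The variable $q(g)$ has the distribution of $Y$, and
\[
|q(a)-a|\leq12C_2\,\omega(1+|a|)\qquad\text{for }|a|\leq T .
\]
\end{Lemma}

\begin{proof}
For $a>0$ and $t\geq0$, we have $q(a)>t$ exactly when $\PP(Y>t)>\PP(g>a)$. As $\PP(Y>t)\leq\frac12$, this gives $\PP(q(g)>t)=\PP(Y>t)$, and the first claim follows by symmetry.

Put $h_Y(t)=-\log\PP(Y>t)$ and $h(t)=-\log\PP(g>t)$. By \eqref{eq:mills}, for $t\geq0$,
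\[
h'(t)=\frac1{\sqrt{2\pi}\,M(t)}\geq\frac{1+t}3 .
\]
Fix $0<a\leq T$ and let $\Delta=12C_2\omega(1+a)$. We may assume that $12C_2\omega\leq1$, so that $1+a+\Delta\leq2(1+a)$ and $a+\Delta\leq3T$. By Lemma \ref{lem:tails},
\[
h_Y(a+\Delta)\geq h(a)+\frac{\Delta(1+a)}3-4C_2\omega(1+a)^2=h(a),
\]
which means that $q(a)\leq a+\Delta$. The bound $q(a)\geq a-\Delta$ is trivial if $\Delta>a$. Otherwise, the average of $h'$ over $[a-\Delta,a]$ is at least $(1+a)/6$, and
\[
h_Y(a-\Delta)\leq h(a)-\frac{\Delta(1+a)}6+C_2\omega(1+a)^2<h(a),
\]
which means that $q(a)>a-\Delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:coupling}}

By Lemma \ref{lem:quantile}, $q(G)$ is distributed as $Dx$. Set
\[
v(a)=(q(a)-a)\IND_{\{|a|\leq T\}}\qquad\text{and}\qquad V=(v(g_j))_{j=1}^n .
\]
Then $q(G)-G=V$ unless $\max_j|g_j|>T$, which has probability at most $2ne^{-T^2/2}=2e^{-d^\ast}$.

Write $g_j=\xi_j|g_j|$, where $\xi=(\xi_j)_{j=1}^n$ is a vector of independent symmetric signs that is independent of $(|g_j|)_{j=1}^n$. Because $v$ is odd, $v(g_j)=\xi_jv(|g_j|)$. Also,
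\[
\big|v(|g_j|)\big|\leq C\omega(1+|g_j|)\qquad\text{and}\qquad\xi_j(1+|g_j|)=\xi_j+g_j .
\]
Take $p=d^\ast$ and apply \eqref{eq:contraction} conditionally on $(|g_j|)_{j=1}^n$ to obtain
\[
(\E\|V\|^p)^{1/p}\leq C\omega\,(\E\|\xi+G\|^p)^{1/p}.
\]
Since $\xi=\sqrt{\pi/2}\;\E(G\,|\,\xi)$, Jensen's inequality gives $(\E\|\xi\|^p)^{1/p}\leq2(\E\|G\|^p)^{1/p}$. Hence, by \eqref{eq:moments},
\[
(\E\|V\|^p)^{1/p}\leq C_3\,\omega\,\E\|G\| .
\]
By Markov's inequality, $\|V\|>eC_3\,\omega\,\E\|G\|$ with probability at most $e^{-d^\ast}$, and \eqref{eq:coupling} follows.
\qed

\section{The rows of $\Gamma$ are short---proof of \eqref{eq:prob.event}}

The theorem of \cite{BM} is now proved. In that article, the fact that the good event is large is taken from \cite{BMstructure}. For $\Omega_b$ there is a direct argument, based on the standard lower tail bound for sums of nonnegative variables (see, e.g., \cite{Maurer}).

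Fix $u\in S^{d-1}$. From (A1) and the inequality $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, we have $\E\exp\big(\lambda(1-\inr{X,u}^2)\big)\leq\exp(\lambda^2L^4/2)$ for all $\lambda\geq0$. With $s=L^2\sqrt{2m(d+\log m)}$, Chernoff's bound gives, for each $i$,
\[
\PP\Big(\sum_{l\neq i}\inr{X_l,u}^2\leq m-1-s\Big)\leq\exp\left(-\frac{s^2}{2mL^4}\right)=\frac{e^{-d}}m .
\]
Apply this conditionally on $X_i$ with $u=X_i/\|X_i\|_2$ (or $u=e_1$ if $X_i=0$), and take a union bound over $i$. With probability at least $1-e^{-d}$, for every $i$,
\[
\|X_i\|_2^2+m-1-s\leq m(1+\rho_{d,m}).
\]
Since $m\geq ed$, we have $d+\log m\leq3d\log(m/d)$. Intersecting with the event in (A1) and using $\alpha\geq4$, we find that with probability at least $1-\eta-e^{-d}$,
\[
\max_{1\leq i\leq m}\frac{\|X_i\|_2^2}m
\leq B\left(\frac dm\right)^{2/\alpha}+\frac1m+L^2\sqrt{\frac{6d}m\log\left(\frac md\right)}
\leq(B+4L^2)\left(\frac dm\right)^{2/\alpha}\log^2\left(\frac md\right).
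\]
On that intersection both conditions in \eqref{eq:event} hold, which completes the proof of Theorem \ref{thm:main}.
\qed

\end{document}
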